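# Optimal rates and exact limits for biased regression objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Holland and Ikeda proposed fitting a regression model by minimizing an M-estimate of the location of the loss. For bounded linear models and scales fixed in advance, they proved that the minimized value is strongly consistent. We determine the minimax rate for this problem. With $k$ features and confidence $1-\delta$, the error after an explicit change of units is at most an absolute constant times $\sqrt{(k+\log(1/\delta))/n}$, for every distribution and every parameter set. No estimator improves on this by more than a constant factor. We also find the almost sure limit, under every distribution, when the scale is estimated from the sample around the mean loss. That procedure is consistent when the features are square-integrable, and it can converge to a strictly smaller value when they are not.

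## 1 Introduction

In regression, a predictor is usually chosen by minimizing a summary of the losses it incurs on a sample. When the losses are heavy-tailed, their average is an unstable summary. Holland and Ikeda [10] replace it by an M-estimate of location $\widehat\theta(h)$, and treat the corresponding population parameter $\theta^*(h)$ as the objective of learning. Their main result [10, Theorem 16] is that

$$\inf_{h\in\mathcal H}\widehat\theta(h)\to\inf_{h\in\mathcal H}\theta^*(h)\quad\text{almost surely.}\tag{1}$$

It assumes a linear model with bounded parameters, a scale that is fixed in advance and lies in an interval $[s_1,s_2]$, and the curvature condition $\inf_h\mathbf E\,\psi'(l(h;z)/s_1)>0$, where $\psi$ is the score of the M-estimator.

This leaves three gaps. The result has no rate. It excludes the unconstrained linear model, where the curvature condition fails whenever the features have a density. It also does not cover the sample-based scale that their algorithm uses.

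This paper addresses all three. Section 2 reviews earlier work and lists our contributions. Section 3 explains how the error should be measured, section 4 gives the formal results, and section 5 concludes.

## 2 Background and contributions

**Related work** Following Catoni [5], both Brownlees et al. [4] and Mathieu and Minsker [17] analyze minimizers of M-estimates of the loss. Their target is the expected loss, and their bounds need moment conditions that are uniform over the model. The parameter $\theta^*$, in contrast, exists for every distribution.

The finite-sample results closest to (1) come from risk-sensitive learning. Shortfall risk solves the same kind of equation as $\theta^*$, with a convex score. Ramaswamy and Prashanth [19] obtain $n^{-1/2}$ rates for it when inputs, responses and parameters are bounded. Leqi et al. [15] estimate the distribution function of the loss uniformly over a model. For bounded losses and Lipschitz risk functionals, this gives rates of order $\sqrt{k/n}$. On unbounded losses, $\theta^*$ is not a Lipschitz functional (Example 1).

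Bounds that improve at small levels $\tau$ of the objective are usually derived from relative deviation inequalities for VC classes [16]. These have order $\sqrt{\tau k\log(e/\tau)/n}$, and for general VC classes the logarithm is necessary. A similar logarithm appears in the analysis of truncated linear predictors in [18]. Depersin [7] obtains logarithm-free bounds for median-of-means procedures by using the polynomial dependence of block means on the parameters. We also use polynomial structure, though our estimator has no blocks.

Our proofs borrow several ideas. The entropy bound combines random sampling as in Dudley [8], the rank inequality of Welch [22], and the dimension count that Rónyai et al. [20] used for zero patterns of polynomials. The passage from entropy to deviations is standard localization [2]. The lower bound applies the $\chi^2$ mixture method [12] to a planted parity model like that of [1]; for the squared risk, estimation of the optimal value was studied by Kong and Valiant [13]. The treatment of empirical scales uses weak continuity of M-functionals [11] and the relaxation idea from $\Gamma$-convergence [6].

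**Our contributions** For linear models under the squared loss, we prove the following.

- A finite-sample form of (1) with absolute constants and no extra logarithm. It needs no moment, boundedness or curvature assumption (Theorems 6 and 7).
- A matching lower bound for all estimators, jointly in dimension, sample size, confidence and the level of the optimal value (Theorem 11).
- The exact almost sure limit under empirical scaling, for every distribution, together with a sharp moment condition for consistency (Theorem 14).

To our knowledge, none of these was previously available.

## 3 Measuring the error of robust objectives

**The learning task** We observe independent pairs $z_i=(x_i,y_i)$, $i\in[n]$, with law $\mu$ and empirical measure $\mu_n$. A candidate $h$ has loss $l(h;z)=(y-h(x))^2$. For a scale $s>0$, the objective $\theta^*(h;s)$ and its estimate $\widehat\theta(h;s)$ are the respective roots in $u$ of

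$$\mathbf E_\mu\,\psi\left(\frac{l(h;z)-u}{s}\right)=0,\qquad \mathbf E_{\mu_n}\psi\left(\frac{l(h;z)-u}{s}\right)=0.\tag{2}$$

Here $\psi$ is an odd sigmoid with limits $\pm1$, such as $\tanh$.

**Choice of units** No bound on $|\widehat\theta-\theta^*|$ can hold uniformly over distributions. The next example shows why, and suggests what to bound instead.

*Example 1 (Two-point losses).* Let the loss equal $B$ with probability $p<1/2$, and zero otherwise. As $B\to\infty$, equation (2) gives $\psi(\theta^*/s)\to p/(1-p)$. Near $p=1/2$, a tiny change in $p$ therefore moves $\theta^*$ arbitrarily far. However, $\psi(\theta^*/s)$ behaves like a Bernoulli proportion, and the square root of a proportion can be estimated at rate $n^{-1/2}$ whatever its size. ■

We thus measure error through $\sqrt{\psi(\cdot/s)}$. In these units, the minimax rate turns out not to depend on $\psi$, on $s$, or on the optimal value.

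## 4 Analysis of convergence

After preliminaries in 4.1, we control the objective uniformly in 4.2 and deduce the rate in 4.3. Its optimality is shown in 4.4, and empirical scales are treated in 4.5. Appendix A lists the standard tools we use, and Appendix B contains the proofs.

### 4.1 Preliminaries

**Model** Fix a measurable feature map $\varphi$ with values in $\mathbb R^k$, $k\ge1$, and any nonempty $\mathcal W\subseteq\mathbb R^k$. The model is

$$\mathcal H=\{w^T\varphi:w\in\mathcal W\}.$$

We identify $h$ with $w$ when convenient. The distribution $\mu$ is arbitrary.

**Definition 2** (Admissible score)**.** A function $\psi$ is *admissible* if it is odd, continuously differentiable with $\psi'>0$, concave on $\mathbb R_+$, and satisfies $\psi(\infty)=1$.

Every score allowed in [10, Theorem 16] is a constant multiple of an admissible one, and such multiples do not affect (2). Each left-hand side in (2) is continuous and strictly decreasing in $u$, is nonnegative at $u=0$, and tends to $-1$. Both roots are therefore unique and lie in $[0,\infty)$.

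**Additional notation** We write $Qf=\int f\,dQ$, and $\|\cdot\|_Q$ for the $L_2(Q)$ norm. The letter $C$ denotes an absolute constant that may change between occurrences. For $\delta\in(0,1)$, put

$$\varepsilon:=\sqrt{\frac{k+\log(1/\delta)}{n}}.$$

For $0<s_1\le s_2<\infty$, put $\kappa:=s_2/s_1$.

### 4.2 Uniform control of the objective

The first lemma replaces the curvature condition. It uses only that losses are nonnegative.

**Lemma 3** (Stability of the root)**.** *Let $l\ge0$ and $s\in[s_1,s_2]$ be random variables, and let $\psi$ be admissible. Let $\theta$ be the root of $G(u):=\mathbf E\,\psi((l-u)/s)$. Then for all $u\ge\theta$,*

$$\psi(u/s_1)-\psi(\theta/s_1)\le2\kappa\,|G(u)|.$$

Next we control the estimating equation. Write $\operatorname{clip}(t):=\max\{-1,\min\{t,1\}\}$. For $b=(a_0,a,u)\in\mathbb R\times\mathbb R^k\times\mathbb R$, define

$$p_b(z):=(a_0y-a^T\varphi(x))^2-u,\qquad\mathcal G:=\{\operatorname{clip}(p_b):b\in\mathbb R^{k+2}\}.$$

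Every function $(l(h;\cdot)-u)/s$ has the form $p_b$.

**Lemma 4** (Local entropy)**.** *For every probability $Q$ and all $r,\eta\in(0,1]$, the set $\{g\in\mathcal G:\|g\|_Q\le r\}$ can be covered by $(C/\eta)^{Ck}$ balls of radius $\eta r$ in $L_2(Q)$.*

A VC argument would give $(C/(\eta r))^{Ck}$. Removing $r$ from this count removes the logarithm from the rate.

**Lemma 5** (Uniform deviations)**.** *Fix $\lambda\in(0,1]$. With probability at least $1-\delta$, all $g\in\mathcal G$ satisfy*

$$|(\mu_n-\mu)g|\le\lambda\,\mu g^2+C\varepsilon^2/\lambda.$$

**Theorem 6** (Uniform relative error)**.** *Fix $\lambda\in(0,1]$. With probability at least $1-\delta$, simultaneously for all admissible $\psi$, all $h\in\mathcal H$ and all $s>0$,*

$$\left|\psi\left(\frac{\widehat\theta(h;s)}{s}\right)-\psi\left(\frac{\theta^*(h;s)}{s}\right)\right|\le\lambda\,\psi\left(\frac{\theta^*(h;s)}{s}\right)+\frac{C\varepsilon^2}{\lambda}.$$

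In particular, the score and the scale may both be chosen after seeing the data.

### 4.3 Statistical convergence

Fix an admissible $\psi$, and give each $h$ a non-random scale $s_h\in[s_1,s_2]$. No regularity in $h$ is required. Define

$$\theta^*(\mathcal H):=\inf_{h\in\mathcal H}\theta^*(h;s_h),\qquad\widehat\theta(\mathcal H):=\inf_{h\in\mathcal H}\widehat\theta(h;s_h),\qquad\Phi(t):=\sqrt{\psi(t/s_1)}.$$

**Theorem 7** (Rate for the optimal value)**.** *For every $\mu$, $\mathcal W$, $n$ and $\delta$, with probability at least $1-\delta$,*

$$\left|\Phi(\widehat\theta(\mathcal H))-\Phi(\theta^*(\mathcal H))\right|\le C\kappa\sqrt{\frac{k+\log(1/\delta)}{n}}.\tag{3}$$

*On the same event, every minimizer $\widehat h_n$ of $h\mapsto\widehat\theta(h;s_h)$ satisfies*

$$\Phi\big(\theta^*(\widehat h_n;s_{\widehat h_n})\big)\le\Phi(\theta^*(\mathcal H))+C\kappa\varepsilon.$$

**Corollary 8** (Strong consistency)**.** *Let $\mathcal H_n$ be linear models with $k_n=o(n)$ features and scales in a fixed interval $[s_1,s_2]$. If $\sup_n\theta^*(\mathcal H_n)<\infty$, then $\widehat\theta(\mathcal H_n)-\theta^*(\mathcal H_n)\to0$ almost surely. In particular, (1) holds for every fixed linear model and every $\mu$.*

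*Remark 9 (Original units).* Take a common scale $s\ge\theta^*(\mathcal H)$. Once $\varepsilon$ is below a constant depending only on $\psi$, (3) forces $\widehat\theta(\mathcal H)\le2s$. Since $\psi'(2)\le\psi'\le\psi'(0)$ on $[0,2]$, it then gives

$$|\widehat\theta(\mathcal H)-\theta^*(\mathcal H)|\le C_\psi\left(\sqrt{s\,\theta^*(\mathcal H)}\;\varepsilon+s\,\varepsilon^2\right),$$

where $C_\psi$ depends only on $\psi$. ■

*Remark 10 (Other losses and scales).* The statement in [10] also allows scales $s_h(z)\in[s_1,s_2]$ that vary with the observation. Apply Lemma 3 at the larger of the two roots and take infima over $h$. For such scales, any nonnegative loss and any model, this gives

$$\left|\Phi^2(\widehat\theta(\mathcal H))-\Phi^2(\theta^*(\mathcal H))\right|\le2\kappa\sup_{h,\,u\ge0}\left|(\mu_n-\mu)\,\psi\left(\frac{l(h;\cdot)-u}{s_h(\cdot)}\right)\right|.$$

So (1) follows from a uniform law of large numbers alone. The classical such law for compact index sets applies, on $\mathcal W\times[0,\infty]$, when $\mathcal W$ is compact and both loss and scale are continuous in $w$.

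Some restriction on $s_h(z)$ is necessary. Let $\varphi(x)=0$ almost surely, and let $y$ be uniform on $[0,1]$. Let $w\mapsto A_w$ map $\mathcal W=[0,1]$ onto the finite subsets of $[0,1]$, and put $s_w(z)=1+I\{y\in A_w\}$. All candidates share one population value $\theta_0\in(0,1)$. Choosing $A_w=\{y_i:y_i^2>\theta_0\}$ shrinks every positive term of the empirical equation at $\theta_0$. By the law of large numbers, the resulting root converges to a value below $\theta_0$. ■

### 4.4 Optimality

**Theorem 11** (Minimax lower bound)**.** *Let $\varphi(x)=x\in\mathbb R^k$, let $\mathcal W$ have nonempty interior, let $\psi$ be admissible, and use a common scale $s=s_1=s_2$. Let $\delta\le1/4$ and $\varepsilon^2\le\tau<1$. For every estimator $\widetilde\theta\ge0$ based on $n$ observations, there is a finitely supported $\mu$ such that*

$$\sqrt\tau-\varepsilon/8\le\Phi(\theta^*(\mathcal H))\le\sqrt\tau$$

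*and*

$$\mathbf P\left\{|\Phi(\widetilde\theta)-\Phi(\theta^*(\mathcal H))|>\varepsilon/40\right\}>\delta.$$

For a common scale, then, (3) is optimal up to an absolute constant, for each score and at each level $\tau\ge\varepsilon^2$.

The condition $k_n=o(n)$ is also necessary for uniform consistency. To see this, apply Theorem 11 with $\tau=1/2$ and $\delta=1/4$, using only $\min\{k_n,\lfloor n/4\rfloor\}$ coordinates. If $k_n/n\not\to0$, no estimator is uniformly consistent over the distributions with $\theta^*(\mathcal H_n)\le s\,\psi^{-1}(1/2)$.

### 4.5 Convergence under empirical scaling

The algorithm of [10] computes a separate scale for each candidate, as an M-estimate of the dispersion of its losses about their sample mean. These scales are random and need not stay away from $0$ or $\infty$.

**Definition 12** (Self-scaled objective)**.** Let $\psi$ be admissible. Let $\chi$ be even, bounded, continuous and strictly increasing on $\mathbb R_+$, with $\chi(0)<0<\chi(0)+\chi(\infty)$. For a law $F$ on $[0,\infty)$ and a pivot $\gamma\in[0,\infty)$, put

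$$S(F,\gamma):=\inf\left\{s>0:\int\chi\left(\frac{t-\gamma}{s}\right)dF(t)\le0\right\}.$$

If $S=S(F,\gamma)>0$, let $T(F,\gamma)$ be the root in $u$ of $\int\psi((t-u)/S)\,dF(t)=0$. If $S=0$, let $T(F,\gamma):=\gamma$. Finally, let $T(F,\infty):=\int t\,dF(t)\in[0,\infty]$.

This scale agrees with equation (14) of [10] whenever that equation has a root. The Geman-type functions $|u|^p/(1+|u|^p)-\beta$ considered there qualify for $0<\beta<1/2$. The next lemma justifies the two boundary conventions.

**Lemma 13** (Continuity)**.** *Let $F_n\to F$ weakly, and let $\gamma_n\in[0,\infty)$ tend to $\gamma\in[0,\infty]$. If $\gamma<\infty$, then $T(F_n,\gamma_n)\to T(F,\gamma)$. If $\gamma=\infty$, then $\liminf_nT(F_n,\gamma_n)\ge T(F,\infty)$, with convergence to $T(F,\infty)$ when $F_n\equiv F$.*

Let $F_w$ and $\widehat F_w$ be the laws of $l(w;z)$ under $\mu$ and $\mu_n$, with means $L(w)\in[0,\infty]$ and $\widehat L(w)$. Define

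$$\widehat\vartheta(w):=T(\widehat F_w,\widehat L(w)),\qquad\vartheta^*(w):=T(F_w,L(w)),\qquad\vartheta^\circ(w):=\inf_{L(w)\le\gamma\le\infty}T(F_w,\gamma).$$

By Lemma 13 and the strong law, $\widehat\vartheta(w)\to\vartheta^*(w)$ almost surely for each $w$. Thus $\vartheta^*$ is the natural target.

**Theorem 14** (Exact limit)**.** *The following limits hold almost surely in $[0,\infty]$, with no assumption on $y$.*

*(a) If $\mathbf E_\mu\|\varphi(x)\|^2<\infty$, then $\inf_{\mathcal W}\widehat\vartheta\to\inf_{\mathcal W}\vartheta^*$ for every $\mathcal W$.*

*(b) If $\mathbf E_\mu\|\varphi(x)\|^2=\infty$ and $\mathcal W=\mathbb R^k$, then $\inf_{\mathcal W}\widehat\vartheta\to\inf_{\mathcal W}\vartheta^\circ$.*

*(c) In case (b), suppose that $k=1$, that $y$ is Bernoulli with mean $3/4$, and that $\psi$ is strictly concave on $\mathbb R_+$. Then $\inf_{\mathcal W}\vartheta^\circ\le3/4<\inf_{\mathcal W}\vartheta^*$.*

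Hence no lower moment can replace the second moment in (a), even for bounded responses. When a feature has infinite second moment, a vanishing change in $w$ can raise the pivot by any amount while leaving the limiting loss distribution unchanged. The minimizer exploits this freedom.

## 5 Concluding remarks

For a common fixed scale, the minimized robust objective is a minimax rate-optimal estimate of its population value, with no conditions on the data. For the scale estimated around the mean loss, we identified the limit under every distribution, including those where it differs from the intended target.

Several questions remain. We do not claim that the factor $\kappa$ in (3) is optimal. Theorem 14 has no rate, and it excludes the discontinuous choice $\chi(u)=\operatorname{sign}(|u|-1)$ used in the experiments of [10]. Like (1), our results concern the global minimum rather than the output of a particular iterative routine.

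## A Helper results

Let $\mathcal F$ be a countable class of $[-1,1]$-valued functions containing $0$. With independent uniform signs $\sigma_i$, define

$$Z:=\sup_{f\in\mathcal F}|(\mu_n-\mu)f|,\qquad\mathcal R:=\mathbf E\sup_{f\in\mathcal F}\left|\frac1n\sum_{i=1}^n\sigma_if(z_i)\right|.$$

The members of $\mathcal G$ are bounded and continuous in $b$, so suprema over its subclasses reduce to countable ones.

**(A1)** *VC covering* [8], [21, Section 2.6]. The indicators of a class of sets with VC dimension $V\ge1$ can be covered by $(C/\eta)^{CV}$ balls of radius $\eta\le1$ in any $L_2(Q)$. Unions of two positivity sets of affine functions on $\mathbb R^{k+1}$ have $V\le Ck$.

**(A2)** *Symmetrization and contraction* [21, Lemma 2.3.1], [14, Theorem 4.12]. We have $\mathbf EZ\le2\mathcal R$ and $\mathbf E\sup_f|(\mu_n-\mu)f^2|\le8\mathcal R$.

**(A3)** *Entropy integral* [21, Corollary 2.2.8]. Let $\widehat r:=\sup_f\|f\|_{\mu_n}$, and let $N(t)$ be the covering number of $\mathcal F$ at radius $t$ in $L_2(\mu_n)$. Then $\mathcal R\le Cn^{-1/2}\,\mathbf E\int_0^{\widehat r}\sqrt{\log(2N(t))}\,dt$.

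**(A4)** *Talagrand's inequality* [3]. If $\sup_f\mu f^2\le r^2$, then $Z\le2\mathbf EZ+C(r\sqrt{t/n}+t/n)$ with probability at least $1-e^{-t}$.

**(A5)** *Weak convergence* [9, Theorems 11.4.1 and 11.7.2]. On a Euclidean space, empirical measures converge weakly almost surely. Weakly convergent laws can be realized by almost surely convergent random variables.

## B Proofs of results in the main text

*Proof of Lemma 3.* Fix $t>\theta\ge0$, and let $A:=\{(l-t)/s\le t/s_1\}$. Since $l\ge0$, we always have $(l-t)/s\ge-t/s_1$. Hence

$$0\ge G(t)\ge\psi(t/s_1)\,(1-2\mathbf P(A)),$$

so $\mathbf P(A)\ge1/2$. On $A$ we have $|l-t|/s\le t/s_1$. As $\psi'$ is bounded, even and non-increasing on $\mathbb R_+$,

$$-G'(t)=\mathbf E\left[\frac1s\,\psi'\left(\frac{l-t}{s}\right)\right]\ge\frac{\psi'(t/s_1)}{2s_2}.$$

Integrating from $\theta$ to $u$ gives the claim. □

*Proof of Lemma 4.* Put $K:=k+2$. We first cover the absolute values, and then the signs.

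**Step 1: angles.** Let $g_j=\operatorname{clip}(p_{b_j})$, $j\in[M]$, satisfy $\|g_j\|_Q\le r$ and $\big\||g_i|-|g_j|\big\|_Q>\eta r$ for $i\ne j$. Set $\omega_j:=\arctan p_{b_j}$.

The function $\omega\mapsto\min\{|\tan\omega|,1\}$ is $\pi$-periodic and 2-Lipschitz. Also $\operatorname{dist}(\omega,\pi\mathbb Z)\le(\pi/2)|\sin\omega|$. Thus $\big||g_i|-|g_j|\big|\le\pi|\sin(\omega_i-\omega_j)|$. Moreover $\sin^2\omega_j=p_{b_j}^2/(1+p_{b_j}^2)\le g_j^2$. Therefore

$$Q\sin^2\omega_j\le r^2,\qquad Q\sin^2(\omega_i-\omega_j)\ge\eta^2r^2/10\quad(i\ne j).\tag{4}$$

**Step 2: nearly orthogonal vectors.** Put $t:=400/\eta^4$, $m:=\lceil tK/r^2\rceil$ and $R:=\lfloor2mr^2\rfloor$. Draw $\zeta_1,\dots,\zeta_m$ independently from $Q$. Define vectors $\xi_j$, with coordinates indexed by the subsets $J\subseteq[m]$, by

$$\xi_j(J):=\prod_{q\in J}\sin\omega_j(\zeta_q)\prod_{q\notin J}\cos\omega_j(\zeta_q).$$

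Expanding the product shows that $\langle\xi_i,\xi_j\rangle=\prod_{q=1}^m\cos(\omega_i(\zeta_q)-\omega_j(\zeta_q))$. So these are unit vectors. For $i\ne j$, (4) gives

$$\mathbf E\langle\xi_i,\xi_j\rangle^2\le e^{-m\eta^2r^2/10}\le e^{-2K\sqrt t}.\tag{5}$$

The numbers $\xi_j(J)^2$ form the law of a random set containing each $q$ independently with probability $\sin^2\omega_j(\zeta_q)$. Let $\xi_j'$ be $\xi_j$ with the coordinates $|J|>R$ set to zero. By (4) and Markov's inequality,

$$\mathbf E\|\xi_j'\|^2\ge1-\frac{mr^2}{R+1}\ge\frac12.\tag{6}$$

**Step 3: counting dimensions.** Fix the points $\zeta_q$. Each $\xi_j'$ is a scalar multiple of the value at $b=b_j$ of the map

$$b\mapsto\Big(I\{|J|\le R\}\prod_{q\in J}p_b(\zeta_q)\Big)_{J\subseteq[m]}.$$

This map is a vector-valued polynomial of degree at most $2R$ in $K$ variables. Let $U$ be the span of its coefficient vectors. Since $mr^2\le2tK$, we have $2R\le8tK$, and so

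$$\dim U\le\binom{K+2R}{K}\le\big(e(1+8t)\big)^K\le(25t)^K=:D.$$

Let $\Pi$ be the orthogonal projection onto $U$. Vectors in $U$ vanish on the coordinates $|J|>R$, so $\Pi\xi_j=\xi_j'$. The Cauchy–Schwarz inequality for the Frobenius inner product gives

$$\sum_j\|\xi_j'\|^2=\operatorname{tr}\Big(\Pi\sum_j\xi_j\xi_j^T\Big)\le\Big(D\sum_{i,j}\langle\xi_i,\xi_j\rangle^2\Big)^{1/2}.$$

Take expectations, and use (5), (6) and Jensen's inequality. This yields

$$M^2/4\le DM+De^{-2K\sqrt t}M^2.$$

Since $t\ge400$, we have $De^{-2K\sqrt t}=(25te^{-2\sqrt t})^K\le1/8$. Hence $M\le8D=8(10/\eta)^{4K}$.

**Step 4: signs.** Take the family $g_1,\dots,g_M$ to be maximal. Any $g=\operatorname{clip}(p_b)$ with $\|g\|_Q\le r$ is then within $\eta r$ of $|g_j|(2I\{p_b>0\}-1)$ for some $j$.

Each set $\{p_b>0\}$ is a union of two positivity sets of affine functions of $(y,\varphi(x))$. Apply (A1) under the probability proportional to $g_j^2\,dQ$; if $\|g_j\|_Q=0$, one ball suffices. For each $j$, this covers the functions $|g_j|(2I\{p_b>0\}-1)$ by $(C/\eta)^{Ck}$ balls of radius $\eta\|g_j\|_Q\le\eta r$.

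We obtain a cover by $M(C/\eta)^{Ck}$ balls of radius $2\eta r$. Replacing $\eta$ by $\eta/2$ finishes the proof. □

*Proof of Lemma 5.* For $r>0$, apply Appendix A to $\mathcal F=\{g\in\mathcal G:\mu g^2\le r^2\}$, and write $Z(r)$ for the supremum. Lemma 4, with $Q=\mu_n$ and radius $\widehat r\le1$, bounds the integral in (A3) by $C\widehat r\sqrt k$. By (A2), $\mathbf E\widehat r^{\,2}\le r^2+8\mathcal R$. Thus

$$\mathcal R\le C\sqrt{k/n}\,\sqrt{r^2+8\mathcal R},$$

which gives $\mathcal R\le C(r\sqrt{k/n}+k/n)$. By (A2) and (A4), with probability at least $1-e^{-t}$,

$$Z(r)\le C_1\left(r\sqrt{\frac{k+t}{n}}+\frac{k+t}{n}\right),\tag{7}$$

where $C_1$ is absolute.

For $j\ge0$, use (7) with $r_j:=2^jA\varepsilon/\lambda$ and $t_j:=\log(1/\delta)+j+1$, where $A$ is a large absolute constant. The failure probabilities sum to less than $\delta$. Since $(k+t_j)/n\le2\cdot4^j\varepsilon^2$, we get for all $j$

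$$Z(r_j)\le C_1r_j^2\left(\frac{\sqrt2\,\lambda}{A}+\frac{2\lambda^2}{A^2}\right)\le\frac{\lambda r_j^2}{4}.$$

If $\mu g^2\le r_0^2$, the deviation of $g$ is at most $A^2\varepsilon^2/(4\lambda)$. If $r_{j-1}^2<\mu g^2\le r_j^2$, it is at most $\lambda r_{j-1}^2\le\lambda\,\mu g^2$. □

*Proof of Theorem 6.* Work on the event of Lemma 5 with $\lambda/8$ in place of $\lambda$. This event does not depend on $\psi$, $h$ or $s$.

An admissible $\psi$ is bounded and concave on $\mathbb R_+$, so $\psi'$ decreases to zero there. Hence $\psi(t)=\int_0^\infty\min\{t,c\}\,(-d\psi'(c))$ for $t\ge0$. Put $\nu(dc):=-c\,d\psi'(c)$. By oddness,

$$\psi(t)=\int_0^\infty\operatorname{clip}(t/c)\,\nu(dc),\qquad t\in\mathbb R.$$

Letting $t\to\infty$ shows that $\nu$ is a probability. Also $\int\operatorname{clip}(t/c)^2\,\nu(dc)\le|\psi(t)|$.

Fix $h$ and $s$, and put

$$u:=\max\{\widehat\theta(h;s),\theta^*(h;s)\},\qquad f:=\psi\big((l(h;\cdot)-u)/s\big).$$

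Each function $\operatorname{clip}((l(h;\cdot)-u)/(sc))$ lies in $\mathcal G$. Integrating Lemma 5 against $\nu$ gives

$$|(\mu_n-\mu)f|\le\frac\lambda8\,\mu|f|+\frac{C\varepsilon^2}{\lambda}\le\frac\lambda4\,\psi(u/s)+\frac{C\varepsilon^2}{\lambda}.$$

For the last step, $f\ge-\psi(u/s)$ implies $|f|\le f+2\psi(u/s)$, and $\mu f\le0$ because $u\ge\theta^*(h;s)$.

Write $a:=\psi(\theta^*(h;s)/s)$ and $\widehat a:=\psi(\widehat\theta(h;s)/s)$. Under the measure with the larger root, $f$ has mean zero. Lemma 3, applied with $\kappa=1$ to the other measure, gives

$$|\widehat a-a|\le2|(\mu_n-\mu)f|\le\frac\lambda2\big(a+|\widehat a-a|\big)+\frac{C\varepsilon^2}{\lambda}.$$

Since $\lambda\le1$, rearranging proves the theorem. □

*Proof of Theorem 7.* For $s\in[s_1,s_2]$ and $t\ge0$, we have $\psi(t/s)\le\psi(t/s_1)$. By concavity, also $\psi'(t/s_1)/s_1\le\kappa\,\psi'(t/s)/s$. So the increments of $\Phi^2$ are at most $\kappa$ times those of $\psi(\cdot/s)$.

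Put $a(h):=\Phi^2(\theta^*(h;s_h))$, $\widehat a(h):=\Phi^2(\widehat\theta(h;s_h))$ and $\bar\varepsilon:=\kappa\varepsilon$. Theorem 6, used with $\lambda/\kappa$, gives with probability at least $1-\delta$ that

$$|\widehat a(h)-a(h)|\le\lambda a(h)+C\bar\varepsilon^2/\lambda\quad\text{for all }h\in\mathcal H.\tag{8}$$

Let $\tau:=\inf_ha(h)=\Phi^2(\theta^*(\mathcal H))$ and $\widehat\tau:=\inf_h\widehat a(h)=\Phi^2(\widehat\theta(\mathcal H))$. Choose the non-random value $\lambda:=\bar\varepsilon/(2\sqrt\tau+2\bar\varepsilon)\le1/2$. Taking infima in (8),

$$|\widehat\tau-\tau|\le\lambda\tau+C\bar\varepsilon^2/\lambda\le C\bar\varepsilon(\sqrt\tau+\bar\varepsilon).$$

If $\sqrt\tau\ge\bar\varepsilon$, divide by $\sqrt{\widehat\tau}+\sqrt\tau$. Otherwise use $|\sqrt{\widehat\tau}-\sqrt\tau|\le|\widehat\tau-\tau|^{1/2}$. In both cases (3) follows.

For a minimizer, (8) gives

$$a(\widehat h_n)\le\frac{\widehat\tau+C\bar\varepsilon^2/\lambda}{1-\lambda}\le\tau+C\bar\varepsilon(\sqrt\tau+\bar\varepsilon).$$

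Taking square roots proves the second claim. □

*Proof of Corollary 8.* Use (3) with $\delta=n^{-2}$ and the Borel–Cantelli lemma. This gives $\Phi(\widehat\theta(\mathcal H_n))-\Phi(\theta^*(\mathcal H_n))\to0$ almost surely. The values $\Phi(\theta^*(\mathcal H_n))$ stay in a compact subset of $[0,1)$, and $\Phi^{-1}$ is uniformly continuous on a neighbourhood of that subset in $[0,1)$. □

*Proof of Theorem 11.* Choose $w_0$ and $c>0$ with $w_0+c\{\pm1\}^k\subseteq\mathcal W$. The invertible change of data $(x,y)\mapsto(x/c,\,y+w_0^Tx/c)$ reduces the problem to the case $\{\pm1\}^k\subseteq\mathcal W$.

**Step 1: the distributions.** Put $q:=4\tau/(3+3\tau)<1$, and let $B$ be large. For $v\in\{\pm1\}^k$ and $\alpha\in[0,1]$, define $\mu_{v,\alpha}$ as follows. With probability $1-q$, set $(x,y)=(0,0)$. Otherwise, draw $i,j$ independently and uniformly from $[k]$, and draw signs $(\sigma,\sigma')$ with probabilities $(1+\alpha\sigma\sigma'v_iv_j)/4$. Then set

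$$x=B(e_i+2e_j),\qquad y=B(\sigma+2\sigma'),$$

where $e_i$ is the $i$th coordinate vector. The law $\mu_0:=\mu_{v,0}$ does not depend on $v$.

**Step 2: their optimal values.** Put

$$p_\alpha:=\frac{q(3-\alpha)}{4},\qquad\tau_\alpha:=\frac{p_\alpha}{1-p_\alpha}=\tau\,\frac{1-\alpha/3}{1+\tau\alpha/3}.$$

Write $\theta:=\theta^*(\mathcal H)$ under $\mu_{v,\alpha}$. The candidate $w=v$ has zero loss with probability $1-p_\alpha$. Since $\psi\le1$, equation (2) gives $\psi(\theta/s)\le\tau_\alpha\le\tau$.

Given $x\ne0$, the four possible responses are at least $2B$ apart, and each has probability at most $(1+\alpha)/4$. So every candidate has loss at least $B^2$ with probability at least $p_\alpha$. Its root $u$ therefore satisfies

$$(1-p_\alpha)\,\psi(u/s)\ge p_\alpha\,\psi((B^2-u)/s).$$

By continuity, this also holds at $u=\theta$. Hence

$$\tau_\alpha\,\psi\big(B^2/s-\psi^{-1}(\tau)\big)\le\psi(\theta/s)\le\tau_\alpha.$$

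Fix $B$ so large that $\sqrt{\tau_\alpha}-\varepsilon/200\le\Phi(\theta)\le\sqrt{\tau_\alpha}$ for all $v$ and $\alpha$.

Now take $\alpha:=\varepsilon/(3\sqrt\tau)\le1/3$. From $\tau(1-\alpha/3)^2\le\tau_\alpha\le\tau(1-\alpha/3)$ we obtain

$$\varepsilon/18\le\sqrt\tau-\sqrt{\tau_\alpha}\le\varepsilon/9.$$

Thus $\mu_0$ and all the $\mu_{v,\alpha}$ have $\Phi(\theta)$ in the stated range. The value under $\mu_0$ exceeds each of the others by more than $\varepsilon/20$.

**Step 3: testing.** Let $P_0:=\mu_0^n$ and $P_1:=2^{-k}\sum_v\mu_{v,\alpha}^n$. The density of $\mu_{v,\alpha}$ relative to $\mu_0$ is $1$ at the origin and $1+\alpha\sigma\sigma'v_iv_j$ elsewhere. For independent uniform $v,v'$, put $X:=v^Tv'/k$. Then

$$\int\left(\frac{dP_1}{dP_0}\right)^2dP_0=\mathbf E(1+q\alpha^2X^2)^n\le\mathbf E\,e^{nq\alpha^2X^2}.$$

We have $nq\alpha^2\le n\varepsilon^2/4=(k+\log(1/\delta))/4$ and $X^2\le1$. So the last expectation is at most $\delta^{-1/4}\,\mathbf Ee^{kX^2/4}$. With an independent standard Normal $N$,

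$$\mathbf Ee^{kX^2/4}=\mathbf Ee^{NX\sqrt{k/2}}\le\mathbf Ee^{N^2/4}=\sqrt2.$$

Suppose that under each of our distributions, $\Phi(\widetilde\theta)$ has error at most $\varepsilon/40$ with probability at least $1-\delta$. Let $E$ be the event that $\Phi(\widetilde\theta)$ is more than $\varepsilon/40$ from the value of $\Phi(\theta)$ under $\mu_0$. Then $P_0(E)\le\delta$ and $P_1(E)\ge1-\delta$. By Cauchy–Schwarz and $\delta\le1/4$,

$$\frac9{16}\le(1-\delta)^2\le\sqrt2\,\delta^{3/4}\le\frac12,$$

a contradiction. □

*Proof of Lemma 13.* By (A5), take $X_n\sim F_n$ and $X\sim F$ with $X_n\to X$ almost surely. Write $S_n:=S(F_n,\gamma_n)$ and $T_n:=T(F_n,\gamma_n)$.

**Finite pivot.** Let $S:=S(F,\gamma)$. The function $s\mapsto\mathbf E\chi((X-\gamma)/s)$ tends to $\chi(0)<0$ as $s\to\infty$. It is strictly decreasing unless $X=\gamma$ almost surely, in which case it equals $\chi(0)$. So it is positive on $(0,S)$ and negative on $(S,\infty)$. Bounded convergence at each fixed $s$ then gives $S_n\to S$.

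If $S>0$, then $\mathbf E\psi((X_n-u)/S_n)\to\mathbf E\psi((X-u)/S)$ for each $u$. The limit is strictly decreasing in $u$, so the roots converge.

If $S=0$, put $p:=\mathbf P\{X=\gamma\}$. Letting $s\downarrow0$ gives $p\chi(0)+(1-p)\chi(\infty)\le0$, which forces $p>1/2$. Along indices with $S_n=0$, we have $T_n=\gamma_n\to\gamma$. Along the others, for $u>\gamma$,

$$\limsup_n\mathbf E\psi((X_n-u)/S_n)\le1-2p<0.$$

Likewise, for $u<\gamma$ the lower limit is at least $2p-1>0$. Hence $T_n\to\gamma$.

**Infinite pivot.** For each fixed $s$, we have $\mathbf E\chi((X_n-\gamma_n)/s)\to\chi(\infty)>0$. Thus $S_n\to\infty$. For $u\ge0$, the variables $S_n\psi((X_n-u)/S_n)$ converge almost surely to $\psi'(0)(X-u)$, and they are bounded below by $-\psi'(0)u$.

If $u<\mathbf EX$, Fatou's lemma shows that their means are eventually positive, so $T_n>u$. This proves the lower bound. If $F_n\equiv F$ and $\mathbf EX<\infty$, take $X_n=X$. The variables are then dominated by $\psi'(0)|X-u|$, so $T_n<u$ eventually for every $u>\mathbf EX$. □

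*Proof of Theorem 14.* Let $\mathcal N$ be the subspace of those $w$ with $w^T\varphi(x)=0$ almost surely. With probability one, every quantity in the theorem depends on $w$ only through its projection onto $\mathcal N^\perp$.

We work on the almost sure event where, in addition, the empirical law of $(y,\varphi(x))$ converges weakly, and its second moment matrix converges if the population matrix is finite. By (A5) and Fatou's lemma, the following holds on this event, also along subsequences.

(∗) If $(c_n,a_n)\to(c,a)$, then the empirical law of $(c_ny-a_n^T\varphi(x))^2$ converges weakly to the law of $(cy-a^T\varphi(x))^2$. Every limit point of its mean is at least the mean of the limit law.

**Lower bounds.** Suppose $\ell:=\liminf_n\inf_{\mathcal W}\widehat\vartheta$ is finite, since otherwise there is nothing to prove. Along a subsequence, choose $w_n$ in the projection of $\mathcal W$ onto $\mathcal N^\perp$ with $\widehat\vartheta(w_n)\to\ell$.

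We claim that $(w_n)$ is bounded. If not, pass to a further subsequence along which

$$\|w_n\|\to\infty,\qquad w_n/\|w_n\|\to v,\qquad\widehat L(w_n)/\|w_n\|^2\to\gamma\in[0,\infty].$$

Since $v$ is a unit vector in $\mathcal N^\perp$, the law $F$ of $(v^T\varphi(x))^2$ is not concentrated at zero. By (∗), $\gamma>0$. Each of the three cases in Definition 12 then gives $T(F,\gamma)>0$.

Multiplying the losses and the pivot by a positive constant multiplies $T$ by that constant. So (∗) and Lemma 13 give $\liminf_n\widehat\vartheta(w_n)/\|w_n\|^2>0$, which contradicts $\ell<\infty$. This proves the claim.

We may therefore assume that $w_n\to w$ and $\widehat L(w_n)\to\gamma\in[L(w),\infty]$. By (∗) and Lemma 13,

$$\ell\ge T(F_w,\gamma)\ge\vartheta^\circ(w).$$

This is the lower bound in (b). It also shows that $L(w)<\infty$, because otherwise $\vartheta^\circ(w)=\infty$.

In case (a), it follows that $\mathbf E_\mu y^2<\infty$. The empirical second moments then converge, so $\gamma=L(w)$ and $\ell\ge\vartheta^*(w)$. Moreover, $L$ is now finite and continuous, so $\vartheta^*$ is continuous by Lemma 13. Hence $\vartheta^*(w)=\lim_n\vartheta^*(w_n)\ge\inf_{\mathcal W}\vartheta^*$.

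**Upper bounds.** For (a), apply the pointwise convergence $\widehat\vartheta(w)\to\vartheta^*(w)$ along a countable minimizing sequence for $\vartheta^*$.

For (b), fix $w$ and $\gamma$ with $L(w)<\gamma<\infty$. Choose a coordinate $j$ with $\mu\varphi_j^2=\infty$. Almost surely, $m_n:=\mu_n\varphi_j^2\to\infty$, and $\widehat L(w)<\gamma$ for large $n$. For $t\ge0$, the triangle inequality gives

$$\widehat L(w+te_j)^{1/2}\ge t\sqrt{m_n}-\widehat L(w)^{1/2}.$$

By the intermediate value theorem, some $t_n\in[0,2\sqrt{\gamma/m_n}]$ has $\widehat L(w+t_ne_j)=\gamma$. Since $t_n\to0$, (∗) and Lemma 13 give

$$\limsup_n\inf_{\mathcal W}\widehat\vartheta\le\lim_n\widehat\vartheta(w+t_ne_j)=T(F_w,\gamma).$$

By Lemma 13, $T(F_w,\cdot)$ is continuous on $[0,\infty]$. So if $\inf_{\mathcal W}\vartheta^\circ$ is finite, it is approached along a sequence of such pairs $(w,\gamma)$. If it is infinite, no upper bound is needed. This proves (b).

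**The gap.** In (c), $y$ is bounded, so $L(w)=\infty$ and $\vartheta^*(w)=\infty$ for every $w\ne0$. The law $F_0$ is Bernoulli with mean $L(0)=3/4$. It has no atom at $3/4$, so $S:=S(F_0,3/4)>0$. By strict concavity,

$$\int\psi\left(\frac{t-3/4}{S}\right)dF_0(t)=\frac14\left(3\psi\left(\frac1{4S}\right)-\psi\left(\frac3{4S}\right)\right)>0.$$

Therefore $\inf_{\mathcal W}\vartheta^*=\vartheta^*(0)>3/4=T(F_0,\infty)\ge\inf_{\mathcal W}\vartheta^\circ$. □
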